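# A Sharp Step-Size Threshold for Distributed Q-Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In distributed Q-learning, agents with private rewards combine a temporal-difference (TD) step with an averaging step over a network. The finite-time analysis of Lim and Lee assumes that the step-size $\alpha$ is at most the smallest self-weight $w$ of the mixing matrix. For linear distributed algorithms, an eigenvalue condition is enough. We ask whether the same holds for QD-learning, in which only the visited entry of the Q-table is averaged, and show that it does not. For every degree $d\ge3$ and every $\alpha>w$, tabular QD-learning can be unbounded on every connected $d$-regular graph of sufficiently large girth. Whenever TD-learning is stable on such a graph, there is a finite Markov decision process on which, under i.i.d. observations, the expected error of QD-learning grows exponentially and its iterates are almost surely unbounded. This happens even on networks arbitrarily close in spectral norm to a complete graph on which the algorithm is stable.

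## 1 Introduction

Cooperative multi-agent reinforcement learning often has no central coordinator: each agent sees its own reward and talks only to its neighbours. The basic value-based method for this setting is QD-learning (Kar et al., 2013). Lim and Lee (2025) gave finite-time bounds for a constant step-size version under the condition

$$\alpha\le\min_i W_{ii},\tag{1}$$

where $W$ is the mixing matrix. With uniform weights on a $d$-regular graph, (1) reads $\alpha\le 1/(d+1)$, so adding links forces a smaller step-size. In contrast, decentralized gradient descent is stable under a condition involving only the smallest eigenvalue of $W$ and the smoothness constant (Yuan et al., 2016). One would therefore expect (1) to be an artifact of the proof.

A second detail turns out to matter. The recursion analyzed by Lim and Lee, their equation (2), averages the whole table at every step. Their Algorithms 1 and 2, like the original QD-learning, average only the visited entry. We ask: *can (1) be replaced by a spectral condition, and does the answer depend on which entries are averaged?* Our contributions are the following.

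1. For QD-learning, (1) is asymptotically the exact threshold on all regular graphs of degree at least three and large girth, whatever their spectrum (Theorem 4.6). Above it, the expected error can grow exponentially although TD-learning on the same network is stable.
2. Averaging the whole table removes this instability on well-connected networks (Proposition 3.1). For example, there are networks on which the full-table scheme is stable for all $\alpha\le0.4$, while QD-learning diverges at $\alpha=0.01$.

**Related Works:**

Kar et al. (2013) proved convergence with two decaying step-sizes, for which (1) eventually holds. Finite-time bounds for other distributed Q-learning schemes appear in Wang et al. (2022) and Maity et al. (2026), and for distributed TD-learning in Doan et al. (2019). These works give sufficient conditions. We know of no earlier example in which the max-operator destabilizes a tabular distributed algorithm.

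Tu and Sayed (2012) showed that consensus updates can destabilize individually stable nodes, and Yuan et al. (2016) showed that their step-size condition is tight. Both instabilities are linear. The classical divergence example of Baird (1995) needs function approximation.

Three older ideas are related to our construction. Chazan and Miranker (1969) showed that linear iterations with arbitrary delays are governed by the entrywise absolute value of the iteration matrix. Condition (1) has this form, although our agents have no delays. Spectral gaps do not give dimension-free control of $\ell_\infty$-valued maps, a fact familiar from metric embeddings (Matoušek, 1997). Finally, a maximum over many noisy estimates selects the luckiest one (Thrun and Schwartz, 1993). We use this to simulate a chosen order of updates with i.i.d. samples.

## 2 Preliminaries

### 2.1 Multi-agent MDP

A multi-agent Markov decision process (MAMDP) has $N$ agents, a finite state set $\mathcal S$, a finite joint action set $\mathcal A=\prod_i\mathcal A_i$, a transition kernel and a discount factor $\gamma\in(0,1)$. The local rewards form a vector $r(s,a,s')\in\mathbb R^N$ with entries bounded in absolute value by $r_{\max}$. We write $Q^*$ for the optimal Q-function of the average reward.

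In the *i.i.d. observation model*, the pairs $(s_k,a_k)$ are drawn independently from a distribution with full support, and $s_k'$ is drawn from the kernel.

The matrix $W$ is symmetric and doubly stochastic, has a positive diagonal, and its off-diagonal support is a connected graph. Its smallest eigenvalue is $\lambda_N$ and its second largest singular value is $\sigma_2<1$.

### 2.2 Distributed Q-learning

Let $Q_k(s,a)\in\mathbb R^N$ collect the agents' estimates, and let $V_k(s)=\max_aQ_k(s,a)$. Maxima and inequalities between vectors are coordinatewise. With $B:=W-\alpha I$ and $\alpha\in(0,1)$, the visited entry is updated by

$$Q_{k+1}(s_k,a_k)=B\,Q_k(s_k,a_k)+\alpha\big(r(s_k,a_k,s_k')+\gamma V_k(s_k')\big).\tag{2}$$

In *QD-learning*, all other entries are unchanged. In the *full-table scheme*, they are multiplied by $W$. When $|\mathcal A|=1$, QD-learning is tabular distributed TD-learning.

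**Definition 2.1.** A step-size is *safe* for a scheme on $W$ if, for every MAMDP and initial table, the iterates are bounded uniformly over time and over all observation sequences.

## 3 Stability Analysis: Safe step-sizes

We begin with the positive results. The first item is the boundedness argument of Lim and Lee.

**Proposition 3.1.**

1. Under (1), $\alpha$ is safe for both schemes.
2. Restricted to MAMDPs with $|\mathcal A|=1$, $\alpha$ is safe for QD-learning if and only if $\alpha\le(1+\lambda_N)/2$.
3. If $\alpha\le\min\{1-\sigma_2,(1+\lambda_N)/2\}$, then $\alpha$ is safe for the full-table scheme.
4. If $\alpha\le(1-\sigma_2)/(4+\ln N)$, then $\alpha$ is safe for QD-learning. On a complete graph with $W=\lambda I+(1-\lambda)\mathbf 1\mathbf 1^\top/N$, it suffices that $\alpha\le(1+\lambda)/2$.

See Appendix B for the proof. Items 2 and 3 do not involve $N$. We next show that QD-learning with several actions has no such guarantee beyond (1).

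## 4 Divergence Analysis: i.i.d. observation model

Fix $d\ge3$ and $0<w<\alpha<1$, and let $\beta=1-\alpha$. On a $d$-regular graph with simple random walk matrix $P$, let

$$W=wI+(1-w)P.$$

This covers uniform weights ($w=1/(d+1)$) and lazy Metropolis weights ($w=1/2$).

Call a finite connected $d$-regular graph *admissible* if $\alpha\le(1+\lambda_N)/2$, or equivalently $\|B\|_2\le\beta$. On all other graphs, $\alpha$ is already unsafe by Proposition 3.1. We may thus assume that admissible graphs of arbitrarily large girth exist. Testing on finitely supported vectors then gives $\|B\|_2\le\beta$ on the infinite $d$-regular tree $\mathbb T$ as well.

### 4.1 Circuit notations

Ignore rewards and discounting for the moment. An entry that always reads the value $x$ converges to $Rx$, where

$$R:=\alpha\sum_{n\ge0}B^n=\alpha\big(\alpha I+(1-w)(I-P)\big)^{-1}.$$

Thus $R$ is the Markov kernel that takes a geometric number of random walk steps. If the entry read $z$ instead of $x$ exactly once, $n$ visits ago, its value is $Rx+\alpha B^n(z-x)$. The best of many such entries is described by the *gate*

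$$\mathsf G(x,z):=Rx+\alpha\sup_{n\ge0}B^n(z-x).$$

Since $B^n\to0$, we have $\mathsf G(x,z)\ge\mathsf G(x,x)=Rx$.

A *circuit* is a finite expression built from input vectors using gates and maxima $\vee$. Circuits are positively homogeneous. They are Lipschitz in $\ell_2$, uniformly over $\mathbb T$ and all admissible graphs, because $\sum_n\|B^n\|_2\le1/\alpha$. On a finite graph, adding $c\mathbf 1$ to all inputs adds $c\mathbf 1$ to the output.

The proof has three steps. We build a circuit on the tree that amplifies disagreement between agents, make it robust on a finite graph, and run it in a feedback loop inside an MAMDP.

### 4.2 Analysis on the tree

Fix a root $o$, and let $|u|$ be the distance from $u$ to $o$. Define

$$D(u)=\frac{d-1}{d}(d-1)^{-|u|},\qquad \psi=\alpha\sup_{n\ge0}(-B^nD).$$

A circuit can build a wide plateau, and a second plateau with a dip of shape $D$. A gate applied to the two rises above the plateau by $\psi$. If $\alpha\le w$, then $B\ge0$ and $\psi$ would vanish. For every $\alpha>w$ it does not.

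**Lemma 4.1.** There is an integer $t_0$ such that $\psi_0:=R^{t_0}\psi(o)$ and $\psi_1:=\sup_{u\ne o}R^{t_0}\psi(u)$ satisfy $\psi_0>\psi_1\ge0$.

Repeating this overshoot produces arbitrarily high peaks.

**Lemma 4.2.** There is $\delta\in(0,\alpha/10]$ with the following property. For arbitrarily large $H$, some circuit whose inputs are basis vectors $e_v$ of $\ell_2(\mathbb T)$ has an output $b$ with $b(o)=H$ and $b(u)\le(1-2\delta)H$ for all $u\neq o$.

Both lemmas are proved in Appendix C.

### 4.3 Analysis on a finite graph

Let $U$ be a compact set of tuples $y=(y_1,\dots,y_N)$ with $y_v\in\mathbb R^N$. A map $U\to\mathbb R^N$ is *available* if it is a uniform limit of circuits with inputs $0,y_1,\dots,y_N$. A pair $(c,\theta)$ of functions on $U$, with $\theta>0$, is a *frame* if $c\mathbf 1$ and all the maps $c\mathbf 1+\theta e_v$ are available.

**Lemma 4.3.** There are constants $L$, $g\ge2$ and $\ell\ge9g/\alpha$ such that, on every admissible graph of girth at least $L$ and for every $U$, if $(c,\theta)$ is a frame then so is $(c+\ell\theta,g\theta)$.

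This amplifier needs exact inputs, whereas a feedback loop supplies approximate ones. The next lemma removes the error. From now on, let

$$c_0=\frac{\ell}{g-1},\qquad y_v^*=c_0\mathbf 1+e_v,\qquad U=\Big\{y:\ \|y_v-y_v^*\|_\infty\le\frac1{4N}\ \text{ for all }v\Big\}.$$

**Lemma 4.4.** A frame exists on $U$. Moreover, $\mathsf G(0,y_v)=\alpha y_v$ on $U$.

Together, the two lemmas give unlimited gain with a fixed input tolerance.

**Proposition 4.5.** On an admissible graph of girth at least $L$, there is a constant $C_1$ with the following property. For every $\Phi_0>0$, there are circuits $F_1,\dots,F_N$ and a function $\Phi\ge\Phi_0$ on $U$ such that

$$\|F_v(y)-\Phi(y)y_v^*\|_\infty\le C_1\qquad\text{for all }y\in U\text{ and all }v.$$

The inputs of these circuits occur only as arguments of gates.

The proofs are in Appendix D.

### 4.4 Final result

**Theorem 4.6.** Let $d\ge3$ and $0<w<\alpha<1$. There is $L=L(d,w,\alpha)$ such that, on every connected $d$-regular graph of girth at least $L$, the step-size $\alpha$ is unsafe for QD-learning with $W=wI+(1-w)P$.

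Suppose in addition that $\alpha\le(1+\lambda_N)/2$, so that $\alpha$ is safe for TD-learning. Then for every $p>0$ there are an MAMDP with rewards in $[0,1]$, an i.i.d. observation model and a constant $c>0$ such that QD-learning from $Q_0=0$ satisfies

$$\mathbb E\,\|Q_k-\mathbf 1\otimes Q^*\|_\infty^p\ge e^{ck}\ \text{ for all large }k,\qquad \sup_k\|Q_k\|_\infty=\infty\ \text{ almost surely}.$$

The MAMDP is constructed in Appendix E. Each pass around its feedback loop succeeds with a probability bounded below independently of the gain, so the gain can be chosen to outweigh the failures.

Applying the theorem to Ramanujan graphs shows that even a nearly ideal spectrum gives no protection.

**Corollary 4.7.** Let $0<w<\alpha<(1+w)/2$ and $\epsilon>0$. There are mixing matrices $W,W'$ of the same size, both with all diagonal entries equal to $w$ and all eigenvalues other than $1$ in $[w-\epsilon,w+\epsilon]$, such that QD-learning diverges on $W$ as in Theorem 4.6, while $\alpha$ is safe on $W'$. In particular, $\|W-W'\|_2\le2\epsilon$.

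The proof is in Appendix E.4.

## 5 Discussion

Consider a $102$-regular non-bipartite Ramanujan graph of sufficiently large girth with uniform weights. The eigenvalues of $W$ other than $1$ lie in $[-0.19,0.21]$. Table 1 compares the results on this network.

| Result | Scheme | Conclusion |
|---|---|---|
| Condition (1) of Lim and Lee | both | safe for $\alpha\le1/103\approx0.0097$ |
| Proposition 3.1 | TD-learning | safe for $\alpha\le0.4$ |
| Proposition 3.1 | full-table Q-learning | safe for $\alpha\le0.4$ |
| Theorem 4.6 | QD-learning | can diverge at $\alpha=0.01$ |

*Table 1: Step-sizes on one network.*

On a bipartite regular graph, $(1+\lambda_N)/2=w$, so (1) is tight for a linear reason. Theorem 4.6 says that Q-learning inherits this threshold from the universal covering tree, which is bipartite, even when the graph itself is far from bipartite.

The instability is easy to remove. Replacing $W-\alpha I$ in (2) by $(1-\alpha)W$ makes every $\alpha\in(0,1)$ safe, by the proof of the first item of Proposition 3.1. Communication can still run concurrently with the computation of the TD target.

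Theorem 4.6 is a worst-case result. Its MAMDP is very large and has $\gamma$ close to one, and we do not estimate $L$. A large discount factor is necessary near the threshold, since $\|B\|_\infty+\alpha\gamma<1$ whenever $\alpha(1+\gamma)<2w$.

## 6 Conclusion

The self-weight condition is the true step-size threshold of QD-learning on locally tree-like regular networks, and the max-operator is what makes it so on expanders. Two questions remain open: whether exponential growth also occurs along a single ergodic trajectory, and what the exact threshold of the full-table scheme is on poorly connected networks.

## A Appendix: Notations and standard facts

For $x\in\mathbb R^N$, let $\bar x$ be its mean, $\Theta x=x-\bar x\mathbf 1$, and $\operatorname{osc}x=\max_ix_i-\min_ix_i$. A function on $\mathbb T$ is *radial* if it depends only on $|u|$. We then write $x(r)$ for its value at distance $r$. The sphere of radius $r$ has $n_r$ vertices, where $n_0=1$ and $n_r=d(d-1)^{r-1}$. Let $\rho=2\sqrt{d-1}/d<1$.

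**Fact A.1** (Kesten, 1959). The spectrum of $P$ on $\ell_2(\mathbb T)$ is $[-\rho,\rho]$. This interval is also the support of the spectral measure $\mu$ of $P$ at $e_o$.

**Fact A.2** (Figà-Talamanca and Nebbia, 1991, Chapter II). Averaging over spheres of radius $r$ is a polynomial $\varphi_r(P)$, and

$$\max_{|\lambda|\le\rho}|\varphi_r(\lambda)|=\varphi_r(\rho)=\Big(1+\frac{d-2}{d}r\Big)(d-1)^{-r/2}.$$

This number is at most $\rho$ for $r\ge1$.

**Fact A.3** (Lubotzky et al., 1988). If $d-1$ is a prime congruent to $1$ modulo $4$, there are connected $d$-regular graphs of arbitrarily large girth on which all eigenvalues of $P$ other than $1$ lie in $[-\rho,\rho]$.

## B Appendix: Proof of Proposition 3.1

*Item 1.* Here $\|B\|_\infty=1-\alpha$. Induction gives $\|Q_k\|_\infty\le\max\{\|Q_0\|_\infty,\,r_{\max}/(1-\gamma)\}$.

*Item 2.* If $\alpha\le(1+\lambda_N)/2$, then $\|B\|_2=1-\alpha$, and the same induction applies to $\max_s\|Q_k(s)\|_2$.

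Otherwise, $B\phi=-b\phi$ for some $\phi\ne0$ and $b>1-\alpha$. Choose $\gamma<1$ and an even $n$ with $\kappa:=\alpha\gamma\sum_{j<n}b^j>1$. Take four states, all transitions possible, zero rewards, and initial values $\phi,-\phi,0,0$. Update the third state $n$ times, reading the first two alternately and ending with the first. Update the fourth in the same way, ending with the second. Their values become $\kappa\phi$ and $-\kappa\phi$. Now exchange the roles of the two pairs and repeat. Since $n$ is even, old values contribute with the same sign as new ones. The amplitude therefore grows by a factor of at least $\kappa$ each time.

*A reduction for items 3 and 4.* It suffices to bound all $\|\Theta Q_k(s,a)\|_\infty$ by a constant $C$. Indeed, only the mean of the visited entry changes, and $|\bar V_k(s')|\le\max_a|\bar Q_k(s',a)|+C$. The induction of item 1 then bounds the means, with $r_{\max}+C$ in place of $r_{\max}$.

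*Item 3.* Let $E_k^2=\sum_{s,a}\|\Theta Q_k(s,a)\|_2^2$. Coordinatewise,

$$\big|V_k(s)-\max_a\bar Q_k(s,a)\mathbf 1\big|\le\max_a|\Theta Q_k(s,a)|,$$

so $\|\Theta V_k(s)\|_2\le E_k$. Both $W$ and $B$ have norm at most $1-\alpha$ on $\mathbf 1^\perp$, and every entry is multiplied by one of them. Hence

$$E_{k+1}\le(1-\alpha)E_k+\alpha(\sqrt N r_{\max}+\gamma E_k),$$

and $E_k$ is bounded.

*Item 4.* Let $\tau(\cdot)$ be the operator seminorm induced by $\operatorname{osc}$. Suppose first that

$$\alpha\sum_{n\ge0}\tau(B^n)\le1.\tag{3}$$

Let $O_k$ be the largest oscillation of any entry up to time $k$. We have $\operatorname{osc}V_j(s)\le\max_a\operatorname{osc}Q_j(s,a)$. Unrolling (2) over the visits to one entry gives $O_k\le O_0/\alpha+2r_{\max}+\gamma O_k$, so $O_k$ is bounded.

It remains to check (3). On the complete graph, $\tau(B^n)=|\lambda-\alpha|^n\le(1-\alpha)^n$. In general, $\tau(W^n)\le\min\{1,\sqrt N\sigma_2^n\}$, so

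$$X:=\sum_n\tau(W^n)\le\frac{4+\ln N}{2(1-\sigma_2)}\le\frac1{2\alpha}.$$

By the identity $B^n=W^n-\alpha\sum_{j<n}B^{n-1-j}W^j$, every partial sum $Y$ of $\sum_n\tau(B^n)$ satisfies $Y\le X+\alpha XY$. Thus $Y\le2X\le1/\alpha$. ∎

## C Appendix: Proofs on the tree

### C.1 Proof of Lemma 4.1

Since $d\ge3$, we have $D\in\ell_2$. Direct calculation gives $(I-P)D=\frac{d-2}{d}e_o$. Therefore

$$B^nD(o)=\frac{d-2}{d}\int\frac{\big(w-\alpha+(1-w)\lambda\big)^n}{1-\lambda}\,d\mu(\lambda).$$

Because $\alpha>w$, the modulus of $w-\alpha+(1-w)\lambda$ on $[-\rho,\rho]$ is maximized only at $-\rho$, where this expression is negative. By Fact A.1, the integral is negative for large odd $n$. Hence $\psi(o)>0$. Also, $\psi$ is radial and nonnegative.

Since $D$ is harmonic away from $o$, induction gives $B^nD(u)=\beta^nD(u)>0$ for $n\le|u|$. Thus only terms with $n>r$ contribute to $\psi(r)$, and

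$$\sqrt{n_r}\,\psi(r)\le\alpha\sum_{n>r}\|B^nD\|_2\le\beta^r\|D\|_2.$$

By Fact A.2, the series $h=\sum_rn_r\psi(r)\varphi_r$ has terms of size $O((1+r)\beta^r)$ on $[-\rho,\rho]$. So $h$ is continuous, $h(\rho)>0$, and $\psi=h(P)e_o$.

Write $R=\chi(P)$, where $\chi(\lambda)=\alpha/(\alpha+(1-w)(1-\lambda))$ is positive and strictly increasing. Then

$$R^t\psi(r)=\int\chi^th\,\varphi_r\,d\mu.$$

As $t\to\infty$, the probability measures proportional to $\chi^td\mu$ converge to the point mass at $\rho$. After division by $\int\chi^td\mu$, the value at $r=0$ tends to $h(\rho)$. The supremum over $r\ge1$ is at most $\rho\int\chi^t|h|\,d\mu/\int\chi^td\mu$, which tends to $\rho h(\rho)<h(\rho)$. Any large $t$ can serve as $t_0$. ∎

### C.2 Proof of Lemma 4.2

Choose $\delta\in(0,\alpha/10]$ with $1+\psi_1<(1-2\delta)(1+\psi_0)$. Let $b\in\ell_2$ be radial and nonnegative, with maximum $H>0$ attained at radius $r_0$. Write $b_v(u)=b(\operatorname{dist}(u,v))$.

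We construct a circuit on finitely many $b_v$ whose output $b'\in\ell_2$ is radial and nonnegative, with

$$b'(o)\ge(1+\psi_0/2)H,\qquad b'(u)\le(1-2\delta)b'(o)\quad(u\ne o).\tag{4}$$

Translates of $b'$ are outputs of translated circuits. The lemma then follows by iteration from $b=e_o$.

*The two plateaus.* Let $\mathbb T_1,\dots,\mathbb T_d$ be the components of $\mathbb T\setminus\{o\}$. For an integer $t\ge1$, define

$$x_j=\max\{b_v:v\in\mathbb T_j,\ |v|\le t^2\},\qquad f=R^t\max_jx_j,\qquad \tilde f=\max_jR^tx_j.$$

Both $f$ and $\tilde f$ are radial, and $0\le\tilde f\le f\le H$.

Let $b^*(u)=\max_{r\ge|u|}b(r)$. Since $\sum_{r\le s}n_r\le2n_s$, we have $b^*\in\ell_2$. Since $\|R\|_2=\chi(\rho)<1$, we have $R^tb^*\to0$ in $\ell_2$. Moreover,

$$H\,1_{\{u\in\mathbb T_j:\ |u|\le t^2-r_0\}}\le x_j\le H\,1_{\mathbb T_j}+b^*.\tag{5}$$

The lower bound follows by taking for $v$ a descendant of $u$ at distance $r_0$. The upper bound holds because $\operatorname{dist}(u,v)\ge|u|$ when $v\in\mathbb T_j$ and $u\notin\mathbb T_j$.

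*Pointwise limits.* Let $\pi_j(u)$ be the probability that the random walk from $u$ eventually stays in $\mathbb T_j$. The number of steps taken by $R^t$ tends to infinity in probability and has mean $O(t)$. Hence (5) gives $R^tx_j\to H\pi_j$ and $f\to H$ pointwise.

The walk from $u$ hits $o$ with probability $(d-1)^{-|u|}$, after which all branches are equally likely. Thus $\max_j\pi_j=1-D$, and $f-\tilde f\to HD$ pointwise.

*Convergence in $\ell_2$.* By (5), $\max_ix_i-x_j\le H\,1_{\mathbb T\setminus\mathbb T_j}+b^*$. A walk that leaves $\mathbb T_j$ must hit $o$. So, for $u\in\mathbb T_j$,

$$0\le f(u)-\tilde f(u)\le H(d-1)^{-|u|}+R^tb^*(u).$$

The first term on the right is a fixed $\ell_2$ function, and the second tends to zero in $\ell_2$. By dominated convergence, $f-\tilde f\to HD$ in $\ell_2$.

*The overshoot.* Let $b'=R^{t_0}\mathsf G(f,\tilde f)$. The map $x\mapsto\sup_nB^nx$ is Lipschitz, so

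$$b'=R^{t_0+1}f+HR^{t_0}\psi+o(1)\quad\text{in }\ell_2.$$

The first term is at most $H$ everywhere and tends to $H$ at $o$. Therefore $b'(o)\to H(1+\psi_0)$, while $\sup_{u\ne o}b'(u)\le H(1+\psi_1)+o(1)$. For large $t$, this gives (4). ∎

## D Appendix: Proofs on a finite graph

### D.1 Rules for available maps

Available maps are continuous, and they are closed under maxima, gates and uniform limits. We identify a scalar $m$ with $m\mathbf 1$. Define the cone

$$\mathcal C=\{c\mathbf 1+\xi:\ \|\xi\|_2\le\alpha c/2\}.$$

**(R1)** *If $x$ is available, so is $\bar x$.* Indeed, $R^tx\to\bar x\mathbf 1$ because the graph is connected.

**(R2)** *If scalars $m\le m'$ are available, so is $m+\kappa(m'-m)$ for every fixed $\kappa\in[0,1]$.* Indeed, $\mathsf G(m,m')=m+\alpha(m'-m)$, and repeated subdivision gives a dense set of $\kappa$.

**(R3)** *If $x$ and a scalar $m$ are available and $x-m\in\mathcal C$ on $U$, then $\mathsf G(m,x)=\alpha x+(1-\alpha)m$. Consequently, $\alpha^jx+(1-\alpha^j)m$ is available for every $j\ge1$.*

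To see this, let $c\mathbf 1+\xi\in\mathcal C$ and $n\ge1$. Then

$$B^n(c\mathbf 1+\xi)\le(1-\alpha)c+\alpha c/2\le c\mathbf 1+\xi.$$

So the supremum in the gate is attained at $n=0$. The step can be repeated because $\mathcal C$ is a cone.

### D.2 Proof of Lemma 4.3

Take the circuit of Lemma 4.2, with $H$ sufficiently large in terms of $\alpha$ and $\delta$.

*Transfer to the graph.* Truncate the series and the supremum in each gate to indices $n\le n'$. This changes a gate by $O(\beta^{n'})(\|x\|_2+\|z\|_2)$ in $\ell_2$, uniformly over $\mathbb T$ and all admissible graphs. Fix $n'$ so that the output changes by at most $1/2$.

On $\mathbb T$, all vectors in the truncated circuit are supported in a fixed ball about $o$. If the girth is at least a suitable $L$, every vertex $v$ of the graph has a neighbourhood isomorphic to a larger ball. The truncated circuit, copied to this neighbourhood, computes the same values as on $\mathbb T$. Hence the untruncated copy, whose inputs are basis vectors, has an output $z_v$ with

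$$|z_v(v)-H|\le1,\qquad z_v(u)\le(1-\delta)H\quad(u\ne v).$$

*Equalizing the peaks.* Circuits and rules (R1)–(R3) commute with $x\mapsto c+\theta x$, so we may take $c=0$ and $\theta=1$. The mean of $\max_vz_v$ is at least $H-1$. By (R1) and (R2), all constants in $[0,H-1]$ are available. Set

$$x_v=z_v\vee(1-\delta)H,\qquad m_v=\frac{\alpha}{1-\alpha}\big(H+1-z_v(v)\big)\in\Big[0,\frac{2\alpha}{1-\alpha}\Big].$$

The vector $x_v$ equals $(1-\delta)H$ plus a multiple of $e_v$ of size at most $\delta H+1$. Since $\delta\le\alpha/10$ and $H$ is large, $x_v-m_v\in\mathcal C$.

By (R3), $\alpha x_v+(1-\alpha)m_v$ is available. It equals $\alpha(H+1)$ at $v$, and elsewhere it is at most

$$\ell:=\alpha\big((1-\delta)H+2\big)\le H-1.$$

Its maximum with $\ell$ is $\ell+ge_v$, where $g:=\alpha(\delta H-1)\ge2$. Finally, $\ell/g\ge(1-\delta)/\delta\ge9/\alpha$. ∎

### D.3 Proof of Lemma 4.4

We have $c_0\ge9/\alpha$ and $\|y_v-c_0\mathbf 1\|_2\le2$. So $y_v\in\mathcal C$, and (R3) gives $\mathsf G(0,y_v)=\alpha y_v$.

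The available scalar $c_1=\bar y_1$ lies in $c_0+[\frac3{4N},\frac5{4N}]$. Hence

$$x_v:=y_v\vee c_1=c_1+\theta_ve_v,\qquad 0<\theta_v<1.$$

It remains to make the heights equal. Let $\Sigma=\sum_u\theta_u$. The mean of $\max_{u\ne v}x_u$ is

$$m_v=c_1+(\Sigma-\theta_v)/N\le2c_1.$$

Choose $j$ so that $\kappa:=N\alpha^j/(1-\alpha^j)\le1/4$. By (R2), $\kappa m_v$ is available. Also $x_v-\kappa m_v\in\mathcal C$, because $c_1-\kappa m_v\ge c_1/2\ge2/\alpha$. By (R3), the following map is available:

$$x_v':=\alpha^j(x_v+Nm_v)=\alpha^j\big((N+1)c_1+\Sigma\big)\mathbf 1-\alpha^j\theta_v(\mathbf 1-e_v).$$

Its value at $v$ is $h:=\alpha^j((N+1)c_1+\Sigma)$, which does not depend on $v$. The available scalar $c=\max_v\bar x'_v$ is less than $h$ and at least $x'_v(u)$ for all $u\ne v$. Thus $x_v'\vee c=c+(h-c)e_v$, and $(c,h-c)$ is a frame. ∎

### D.4 Proof of Proposition 4.5

Start from the frame $(c,\theta)$ of Lemma 4.4 and apply Lemma 4.3 $n$ times. This makes

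$$g^n\theta\,y_v^*+(c-c_0\theta)\mathbf 1$$

available. Approximate these maps within $1$ by circuits, and let $C_1=1+\max_U|c-c_0\theta|$.

Replace each input $y_v$ by $\mathsf G(0,y_v)$ and each input $0$ by $\mathsf G(0,0)$. By homogeneity, this multiplies the outputs by $\alpha$. Take $\Phi=\alpha g^n\theta$. Since $\min_U\theta>0$, we have $\Phi\ge\Phi_0$ for large $n$. ∎

## E Appendix: Proof of Theorem 4.6

By Proposition 3.1, it suffices to treat an admissible graph of girth at least $L$. Set

$$C_2=4(c_0+1)/\alpha,\qquad C_3=5C_2+C_1+1,\qquad p_0=e^{-8N}.$$

Choose $\Gamma\ge4NC_3$ with $p_0\Gamma^p>1$. Take the circuits $F_v$ of Proposition 4.5 with $\Phi\ge4\Gamma/\alpha^2$. We will next choose an integer $n_*$ and $\gamma\in[1/2,1)$, and finally a large integer $M$. Put

$$K=M^4,\qquad T=M^5,\qquad\eta=M^{-3}.$$

### E.1 The MAMDP

After merging nested maxima, each output and each gate argument is $0$, an input $y_v$, or a maximum of gates. By repeating gates, we may assume that every such maximum contains exactly $m$ gates.

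Take $|\mathcal A|=mK$. For instance, give one agent all the actions and each other agent a single action. The states are as follows.

- **A terminal state $\bot$.** It is absorbing and represents $0$.
- **Circuit states.** There is one for each maximum of gates. Each gate $\mathsf G(x,z)$ in that maximum is assigned $K$ actions, called its *copies*. A copy moves to the state representing $z$ with probability $\eta$, which we call a *rare* draw. Otherwise it moves to the state representing $x$.
- **Input states $s_v$.** The state $s_v$ represents $y_v$. One *special* action moves to $t_v$ with probability $1/2$, with reward vector $y_v^*/\alpha$, and otherwise to $\bot$.
- **Buffer states $t_v$.** One *special* action moves to the state representing $F_v$ with probability $1/2$, and otherwise to $\bot$.

All remaining actions lead to $\bot$, and all unspecified rewards are zero. The entries of these remaining actions, and those of $\bot$, stay zero forever. Write $y_v$ and $y_v'$ for the special entries at $s_v$ and $t_v$. Then $V(s_v)=y_v\vee0$ and $V(t_v)=y_v'\vee0$.

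Each of the $2N$ special pairs is sampled with probability $1/T$. The remaining probability is spread uniformly over the other pairs.

Give $\bot$ and the input states level $0$. The level of a circuit state is one more than the highest level to which it can move. Let $\Delta$ be the highest level.

### E.2 Good rounds

Divide time into rounds, each consisting of three blocks of length $T$. Split the first block into $\Delta$ nearly equal sub-blocks. A round is *good* if the following hold.

1. No special pair is sampled in block 1. The special samples in block 2 are exactly one at each $t_v$, and those in block 3 are exactly one at each $s_v$. None of them moves to $\bot$.
2. Every copy is sampled at least $n_*$ times in every sub-block.
3. Within blocks 1 and 2, no copy has two rare draws among $n_*$ consecutive visits.
4. At every time from the end of the first sub-block to the end of block 2, for every gate and every $0\le n<n_*$, some copy had a rare draw at lag $n$. Here lag $0$ is the copy's latest visit.

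As $M\to\infty$, the probability of condition 1 is

$$\Big(1-\frac{2N}T\Big)^T\left[\frac{T!}{(T-N)!}\,(2T)^{-N}\Big(1-\frac{2N}T\Big)^{T-N}\right]^2\longrightarrow4^{-N}e^{-6N}>p_0.$$

The other conditions fail with vanishing probability:

- There are $O(M^4)$ copies, each sampled $\Omega(M)$ times per sub-block in expectation. By the Chernoff bound, condition 2 fails with probability $O(M^4)e^{-\Omega(M)}$.
- Given the sampled pairs, the draws are independent. So condition 3 fails with probability at most $2Tn_*\eta^2=O(1/M)$.
- Given sampled pairs satisfying condition 2, condition 4 fails with probability $O(T)(1-\eta)^K=O(M^5e^{-M})$.

Hence, for large $M$, rounds are good independently, each with probability at least $p_0$.

Say that a round *starts at scale* $Z\ge1$ if, at its start, $y/Z\in U$ and no special entry has so far exceeded $C_2Z$ in sup norm.

**Lemma E.1.** We can choose $n_*$ and $\gamma$, independently of $M$, so that the following holds. In a good round starting at scale $Z$, the state representing $F_v$ has value within $Z$ of $F_v(y)$ in sup norm throughout block 2.

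*Proof.* Circuit states have no rewards, so by homogeneity we may take $Z=1$. Let $\Lambda=\alpha\sum_n\|B^n\|_\infty$, which is finite and at least $1$. Unrolling (2) from $Q_0=0$ and inducting on the level shows that all circuit entries are bounded by $C_2\Lambda^\Delta$ until the end of block 2. The exact circuit values satisfy the same bound.

During blocks 1 and 2, the states of level $0$ hold their exact values. Put $\epsilon_0=0$. Suppose that states of level below $l$ have error at most $\epsilon_{l-1}$ from the start of sub-block $l$ to the end of block 2.

Consider a copy of a gate $\mathsf G(x,z)$ at level $l$, at any time from the end of sub-block $l$ to the end of block 2. Its entry is

$$B^{n_*}q_{\rm old}+\alpha\gamma\sum_{n<n_*}B^nV^{(n)},$$

where $q_{\rm old}$ is an earlier value of the entry and $V^{(n)}$ is the value read at lag $n$. By condition 2, each $V^{(n)}$ is within $\epsilon_{l-1}$ of $z$ if that draw was rare, and of $x$ otherwise. By condition 3, at most one of these draws was rare.

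The entry is therefore within $\Lambda\epsilon_{l-1}+\epsilon'$ of $Rx$ if no draw was rare, and of $Rx+\alpha B^n(z-x)$ if the draw at lag $n$ was rare. Here $\epsilon'\to0$ as $n_*\to\infty$ and $\gamma\to1$, uniformly in $M$ and $y$.

By condition 4, every lag $n<n_*$ occurs among the copies. The terms $B^n(z-x)$ with $n\ge n_*-1$ are uniformly small. After enlarging $\epsilon'$ accordingly, the maximum over the copies is within

$$\epsilon_l:=\Lambda\epsilon_{l-1}+\epsilon'$$

of $\mathsf G(x,z)$. Taking the maximum over gates preserves this error. Choose $n_*$ and $\gamma$ so that $\epsilon_\Delta\le1$. ∎

### E.3 Growth

*One round.* Consider a good round starting at scale $Z$. Put $\Phi=\Phi(y/Z)$ and $Z'=\alpha^2\gamma^2\Phi Z\ge\Gamma Z$. We use $\|B\|_\infty\le2$, Proposition 4.5 and Lemma E.1. After block 2,

$$\|y_v'-\alpha\gamma\Phi Z\,y_v^*\|_\infty\le(2C_2+C_1+1)Z.$$

The same bound holds for $y'_v\vee0$. After block 3,

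$$\|y_v-Z'y_v^*\|_\infty\le2C_2Z+(c_0+1)+(2C_2+C_1+1)Z\le C_3Z\le\frac{Z'}{4N}.$$

The new special entries have norm at most $(2(c_0+1)/\alpha+1)Z'\le C_2Z'$. So the next round starts at scale $Z'$.

*Expected error.* If the first round is good, the table stays zero during its first two blocks, and block 3 sets $y_v=y_v^*$. The second round then starts at scale $1$. After $n\ge1$ consecutive good rounds, the scale is at least $\Gamma^{n-1}$.

For large $M$, the next round contains no special sample with probability at least $p_0$. Thus, for $3nT\le k<3(n+1)T$,

$$\mathbb P\big(\|Q_k\|_\infty\ge\Gamma^{n-1}\big)\ge p_0^{\,n+1}.$$

Since $Q^*$ is finite and $p_0\Gamma^p>1$, the $p$-th moment of the error grows exponentially in $k$.

*Almost sure unboundedness.* Fix $J>0$. By the preceding bound, some finite observation sequence of positive probability takes the zero table to norm greater than $J+1$. By continuity, it takes a neighbourhood of zero to norm greater than $J$.

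Another finite sequence takes every reachable table of norm at most $J$ into that neighbourhood. It first samples each special pair many times with next state $\bot$, and then samples each copy many times, in increasing order of level.

The second sequence followed by the first occurs almost surely in an i.i.d. stream. The norm exceeds $J$ either at the start or at the end of this occurrence. Letting $J$ range over the integers gives $\sup_k\|Q_k\|_\infty=\infty$ almost surely.

Finally, rescaling the rewards into $[0,1]$ multiplies all iterates and $Q^*$ by one positive constant, which preserves both conclusions. ∎

### E.4 Proof of Corollary 4.7

Decrease $\epsilon$ so that $\alpha\le(1+w-\epsilon)/2$. By Fact A.3, choose $d$ with $\rho\le\epsilon$, and then a graph as in that fact with girth at least $L(d,w,\alpha)$. The matrix $W=wI+(1-w)P$ has the required spectrum, and both parts of Theorem 4.6 apply to it.

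Let $\lambda$ be the average of the eigenvalues of $W$ other than $1$, and let $W'=\lambda I+(1-\lambda)\mathbf 1\mathbf 1^\top/N$. The two matrices have equal traces, so $W'$ has diagonal $w$. Since $\lambda\in[w-\epsilon,w+\epsilon]$, we have $\alpha\le(1+\lambda)/2$. Proposition 3.1 shows that $\alpha$ is safe on $W'$. ∎
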